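# Sharp Convergence Criteria for Multistep Implicit Iterative Methods with Asymptotically Demicontractive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a multistep implicit viscosity iteration for two countable families of asymptotically demicontractive operators in a Hilbert space. The operators are uniformly Lipschitzian, satisfy the demiclosedness principle and have a common fixed point. An index $\Lambda\in[0,\infty]$ compares the accumulated expansion of their powers with the accumulated viscosity weights. Under suitable step-size conditions, we prove strong convergence when $\Lambda<1-c$, where $c$ is the contraction constant of the viscosity term. For bounded orbits of boundedly regular systems, $\Lambda<\infty$ suffices. The customary growth conditions correspond to $\Lambda=0$. Both criteria are also necessary for convergence over the respective classes, already for one pair of operators, when the asymptotic constants are nonincreasing and the step sizes are nondegenerate. The results extend the convergence theory of Xu and Lan and answer the first problem at the end of their paper.

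**Keywords:** strong convergence; common solution; asymptotically demicontractive operator; multistep implicit iteration; necessary and sufficient condition

**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $J$ is either $\{1,\dots,p\}$ or $\mathbb N$. Given $S_i,T_i:\mathcal H\to\mathcal H$, we consider the common solution problem for the operator system
$$x=S_ix,\qquad x=T_ix,\qquad \forall i\in J.\tag{1}$$
Its solution set is denoted by $\Xi$.

**Example 1.** Let $Q_i\subset\mathcal H$ be nonempty, closed and convex, let $F_i:\mathcal H\to\mathcal H$, and put $T_i=P_{Q_i}(I-\rho_iF_i)$ with $\rho_i>0$. Then (1) becomes a system of operator equations and variational inequalities:
$$x=S_ix,\qquad x\in Q_i,\qquad \langle F_ix,y-x\rangle\ge0\quad\forall y\in Q_i,\ i\in J.\tag{2}$$

Strongly convergent methods for such problems usually contain an anchor, as in Halpern [2], or a contraction $f$, as in Moudafi [3]. For an asymptotically nonexpansive operator $T$ with constants $k_n\to1$, the model scheme is
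$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n .$$
The expansion of the powers is customarily made negligible by assuming
$$(k_n-1)/\alpha_n\to0\qquad\text{or}\qquad\sum_n(k_n-1)<\infty.\tag{3}$$
The first condition goes back to Lim and Xu [4]; see also [5,6]. The second is familiar from Schu's work [7] on the iteration without an anchor.

Beyond this setting, Yao et al. [8] treated asymptotically pseudocontractive operators, and Wang et al. [9] treated a finite asymptotically demicontractive family. Deng and Bai [10] gave an implicit process for two infinite asymptotically nonexpansive families. Recently, Sulaver [11] used growing finite subfamilies and index-dependent weight bounds for nonexpansive operators. Sharp conditions of a different kind, on vanishing resolvent parameters, appear in [12].

The closest work is that of Xu and Lan [1]. For finite $J$, they set $x_n^{(0)}=x_n$, $x_{n+1}=x_n^{(p)}$ and
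$$\begin{cases}y=\eta x_n^{(i-1)}+(1-\eta)x_n^{(i)},\\ x_n^{(i)}=(1-\alpha-\beta-\gamma)S_ix_n^{(i-1)}+\beta x_n^{(i-1)}+\gamma[\delta y+(1-\delta)T_i^ny],\end{cases}\tag{4}$$
with parameters in $[0,1]$ depending on $n$ and $i$. Their Theorem 2 gives strong convergence when each $S_i$ is a contraction and each $T_i$ is asymptotically demicontractive, uniformly Lipschitzian and uniformly asymptotically regular, with $I-T_i$ demiclosed at zero. The contractions force $\Xi$ to be a single point and absorb the expansion of $T_i^n$. Xu and Lan leave open the case of two finite or infinite asymptotically demicontractive families, where this mechanism is absent.

**Question 1.** *Does a multistep implicit iteration solve (1) for two such families? Exactly how much expansion can it tolerate?*

We answer in terms of the index $\Lambda$ in (7). For uniformly Lipschitzian families satisfying the demiclosedness principle, with $\Xi\neq\emptyset$ and under the step-size conditions of Algorithm 1, Theorem 1 gives strong convergence if $\Lambda<1-c$. For bounded orbits of boundedly regular systems, it requires only $\Lambda<\infty$. Asymptotic regularity is not assumed.

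Theorem 2 shows that both thresholds are exact for one pair of operators. This holds for each prescribed nonincreasing sequence $\{k_n\}$ and each parameter choice satisfying (12). Bounds such as $k_n-1\le\epsilon\alpha_n$ are the usual way to obtain boundedness from (3). To our knowledge, the averaged criterion, the second threshold and the necessity of both are new.

Section 2 collects the tools, Section 3 contains the main results, Section 4 gives applications, and Section 5 lists the remaining questions.

## 2. Preliminary

**Definition 1.** An operator $U:\mathcal H\to\mathcal H$ with $Fix(U)\ne\emptyset$ is called

(i) *uniformly $L$-Lipschitzian* if every $U^n$ is $L$-Lipschitzian;

(ii) *$(k_n,\kappa)$-asymptotically demicontractive* if $1\le k_n\to1$, $\kappa\in[0,1]$, and
$$\|U^nx-q\|^2\le k_n^2\|x-q\|^2+\kappa\|x-U^nx\|^2$$
for all $n\geq1$, $x\in\mathcal H$ and $q\in Fix(U)$, or equivalently
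$$2\langle U^nx-x,x-q\rangle\le(k_n^2-1)\|x-q\|^2-(1-\kappa)\|U^nx-x\|^2;\tag{5}$$

(iii) *uniformly asymptotically regular* if $U^{n+1}-U^n\to0$ uniformly on bounded sets.

We say that $I-U$ is *demiclosed at zero* if $z_m\rightharpoonup z$ and $z_m-Uz_m\to0$ imply $z=Uz$.

The value $\kappa=1$, which we allow, gives the asymptotically hemicontractive operators of [13]. As in [7], we use the following consequence of (i):
$$\|x-Ux\|\le\|x-U^{n+1}x\|+L\|x-U^nx\|.\tag{6}$$

**Definition 2** (cf. [14])**.** A sequence $\{z_m\}$ is an *approximate solution sequence* if $z_m-S_iz_m\to0$ and $z_m-T_iz_m\to0$ for every $i$. System (1) is *boundedly regular* if $\operatorname{dist}(z_m,\Xi)\to0$ for every bounded approximate solution sequence.

For continuous operators, a subsequence argument shows that bounded regularity holds if $\dim\mathcal H<\infty$, or if one of the operators maps bounded sets to relatively compact sets.

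The next proof adapts an argument of Zhou [15].

**Lemma 1.** *If $U$ satisfies (i) and (ii) of Definition 1, then $Fix(U)$ is closed and convex.*

**Proof.** Closedness follows from continuity. Let $z$ be a convex combination of $q_1,q_2\in Fix(U)$. Put $A_n=I-U^n$, $t=1/(2+2L)$ and $y_n=z-tA_nz$. The maps $A_n$ are $(1+L)$-Lipschitzian and vanish at $q_1$, so $\{y_n\}$ is bounded.

By (5), $\langle A_ny_n,y_n-q_j\rangle\ge-o(1)$ for $j=1,2$. Taking the convex combination gives $t\langle A_ny_n,A_nz\rangle\le o(1)$. The choice of $t$ also gives $\langle A_ny_n,A_nz\rangle\ge\frac12\|A_nz\|^2$. Hence $A_nz\to0$, and (6) yields $z=Uz$. □

Let $\alpha_n\in[0,1]$ and $\theta_n\ge0$ satisfy $\sum\alpha_n=\infty$ and $\omega_n:=\alpha_n+\theta_n\to0$. Define the *expansion index*
$$\Lambda=\inf\Big\{\lambda\ge0:\ \sup_{m\le n}\sum_{l=m}^n(\theta_l-\lambda\alpha_l)<\infty\Big\},\qquad\inf\emptyset=\infty.\tag{7}$$
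Changing finitely many terms does not affect $\Lambda$. If $\theta_n=o(\alpha_n)$ or $\sum\theta_n<\infty$, then $\Lambda=0$.

Partition $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$ with $1\le\sum_{n\in I_j}\alpha_n\le2$. For a nonnegative sequence $\{e_n\}$, put
$$\mathcal B(e_n)=\limsup_{j\to\infty}\sum_{n\in I_j}e_n .$$
This functional is subadditive, $\mathcal B(\alpha_n)\le2$, and $\mathcal B(e_{n+1})\le2\mathcal B(e_n)$. If $\mathcal B(e_n)<\infty$, then $\mathcal B(o(e_n))=0$. Moreover,
$$\Lambda<\infty\iff\mathcal B(\theta_n)<\infty.\tag{8}$$
The forward implication is immediate. For the converse, an interval $[m,n]$ meets at most $2+\sum_{l=m}^n\alpha_l$ of the $I_j$.

**Lemma 2.** *Let $\Lambda<\infty$, $a\ge0$ and $b>a\Lambda$. There is a finite constant $\Gamma(a,b)$ such that any nonnegative sequences satisfying*
$$s_{n+1}\le(1+a\theta_n-b\alpha_n+o(\omega_n))s_n+e_n$$
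*for large $n$ also satisfy $\limsup s_n\le\Gamma(a,b)\,\mathcal B(e_n)$.*

**Proof.** Choose $\lambda>\Lambda$ and $\zeta>0$ with $\gamma:=b-\zeta-(a+\zeta)\lambda>0$. Let $C\ge0$ bound the supremum in (7), and put $C'=e^{(a+\zeta)C}$.

For large $l$, the coefficient of $s_l$ is at most $\exp((a+\zeta)\theta_l-(b-\zeta)\alpha_l)$. The product of these bounds over $m<l\le n$ is at most $C'\exp(-\gamma\sum_{m<l\le n}\alpha_l)$. If $m\in I_i$ and $n\in I_j$, this is at most $C'e^{-\gamma(j-i-1)}$. Iterating from the start of a late interval $I_{i_0}$ therefore gives
$$\limsup_n s_n\le\frac{C'e^{\gamma}}{1-e^{-\gamma}}\,\sup_{i\ge i_0}\sum_{n\in I_i}e_n .$$
Now let $i_0\to\infty$. □

## 3. Main Results

We first prove the convergence criteria, then show that they are necessary, and finally return to scheme (4). Our assumption on the operators is the following.

**(A)** For each $i\in J$, the operators $S_i$ and $T_i$ are uniformly $L_i$-Lipschitzian, and $I-S_i$ and $I-T_i$ are demiclosed at zero. The operator $S_i$ is $(\tilde k_n^{(i)},\tilde\kappa_i)$-asymptotically demicontractive with $\tilde\kappa_i<1$, and $T_i$ is $(k_n^{(i)},\kappa_i)$-asymptotically demicontractive with $\kappa_i\le1$. Moreover, $\Xi\ne\emptyset$, and $f:\mathcal H\to\mathcal H$ is a $c$-contraction with $0\le c<1$.

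No uniformity in $i$ is required. By Lemma 1 and the contraction principle, there is a unique point $x^*=P_\Xi f(x^*)$. It satisfies $\langle f(x^*)-x^*,q-x^*\rangle\le0$ for all $q\in\Xi$.

---

**Algorithm 1.** Multistep implicit iteration for two countable families

Choose $x_1\in\mathcal H$ and depths $p_n\in J$ with $p_n\to\sup J$. Put $x_n^{(0)}=x_n$. For $i=1,\dots,p_n$, solve
$$\begin{cases}y_n^{(i)}=\eta_n^{(i)}x_n^{(i-1)}+(1-\eta_n^{(i)})x_n^{(i)},\\ x_n^{(i)}=x_n^{(i-1)}+\alpha_n^{(i)}(f-I)x_n^{(i-1)}+\sigma_n^{(i)}(S_i^n-I)x_n^{(i-1)}+h_n^{(i)}(T_i^n-I)y_n^{(i)},\end{cases}$$
and set $x_{n+1}=x_n^{(p_n)}$. All parameters lie in $[0,1]$. With sums over $i\le p_n$, write
$$\alpha_n=\sum_i\alpha_n^{(i)},\qquad\theta_n=\frac12\sum_i\Big[\sigma_n^{(i)}\big((\tilde k_n^{(i)})^2-1\big)+h_n^{(i)}\big((k_n^{(i)})^2-1\big)\Big].$$
The following conditions are imposed.

**(C1)** There are $\tau_i>0$ such that, for all $n$ and $i\le p_n$, the numbers
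$$1-\tilde\kappa_i-\sigma_n^{(i)}-\tau_i\qquad\text{and}\qquad1-\kappa_i-(2\eta_n^{(i)}-1)h_n^{(i)}-\tau_i$$
are nonnegative and have product at least $(\eta_n^{(i)})^2\sigma_n^{(i)}h_n^{(i)}$.

**(C2)** $\alpha_n\le1$, $\sum\alpha_n=\infty$, and $\alpha_n=o\big(\min\{\sigma_n^{(i)},\sigma_{n+1}^{(i)},h_n^{(i)},h_{n+1}^{(i)}\}\big)$ for each $i$.

**(C3)** $(\alpha_n+\theta_n)(Z_n+Z_{n+1})\to0$, where $Z_n=1+\sum_{i\le p_n}(\sigma_n^{(i)}+h_n^{(i)})/\tau_i$.

---

**Remark 1.** An *orbit* is any sequence satisfying these equations. With $g=(1-\eta_n^{(i)})h_n^{(i)}$, each stage amounts to solving $(1+g)y=\bar y+gT_i^ny$ for a known $\bar y$. It has a unique solution if $g(L_i-1)<1$.

For finite $J$, (C3) follows from (C2). After rearrangement and division by $1-\gamma(1-\eta)$, scheme (4) has the form above, with $f=0$ and with $S_i$ in place of $S_i^n$.

Until the end of the proof of Theorem 1, we assume (A) and (C1)–(C3) and fix an orbit. Put
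$$A_n^{(i)}=(S_i^n-I)x_n^{(i-1)},\qquad B_n^{(i)}=(T_i^n-I)y_n^{(i)},$$
$$d_n=\sum_i\tau_i\big(\sigma_n^{(i)}\|A_n^{(i)}\|^2+h_n^{(i)}\|B_n^{(i)}\|^2\big),\qquad\ell_n=\sum_i\|x_n^{(i)}-x_n^{(i-1)}\|.$$

**Lemma 3.** *For each bounded set $Q\subset\Xi$ there are $M$ and $n_0$ such that, for $n\ge n_0$, $q\in Q$ and $r=\|x_n-q\|$,*
$$\ell_n\le M\big(\alpha_n(1+r)+\sqrt{Z_nd_n}\big),\tag{9}$$
$$\|x_{n+1}-q\|^2+\tfrac12d_n\le(1+2\theta_n)r^2+2\alpha_n\langle f(x_n)-x_n,x_n-q\rangle+M\omega_n^2Z_n(1+r^2).\tag{10}$$
*Here $\omega_n^2Z_n=o(\omega_n)$ by (C3).*

**Proof.** Consider one stage and omit its indices. Write $z=x_n^{(i-1)}$, $G=f(z)-z$ and $\Delta=\alpha G+\sigma A+hB$. Since $y=z+(1-\eta)\Delta$, expansion gives
$$\begin{aligned}\|z+\Delta-q\|^2-\|z-q\|^2={}&2\alpha\langle G,z-q\rangle+2\sigma\langle A,z-q\rangle+2h\langle B,y-q\rangle\\&+\sigma^2\|A\|^2+2\eta\sigma h\langle A,B\rangle+(2\eta-1)h^2\|B\|^2\\&+\alpha^2\|G\|^2+2\alpha\langle G,\sigma A+\eta hB\rangle.\end{aligned}$$
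By (C1) and the arithmetic–geometric mean inequality, the second line is at most $\sigma(1-\tilde\kappa-\tau)\|A\|^2+h(1-\kappa-\tau)\|B\|^2$. By (5), the whole right side is therefore at most
$$\begin{aligned}&2\alpha\langle G,z-q\rangle+\sigma(\tilde k^2-1)\|z-q\|^2+h(k^2-1)\|y-q\|^2\\&\quad-\tau(\sigma\|A\|^2+h\|B\|^2)+\alpha^2\|G\|^2+2\alpha\|G\|(\sigma\|A\|+h\|B\|).\end{aligned}\tag{11}$$

Below, $M$ denotes constants independent of $n$ and of $q\in Q$. The Cauchy–Schwarz inequality gives $\sum_i(\sigma\|A\|+h\|B\|)\le\sqrt{Z_nd_n}$. All points $z,y$ of the $n$th sweep lie within $\ell_n$ of $x_n$. Thus every $G$ lies within $2\ell_n$ of $f(x_n)-x_n$, whose norm is at most $M(1+r)$. Consequently,
$$\ell_n\le\alpha_n\big(M(1+r)+2\ell_n\big)+\sqrt{Z_nd_n}.$$
This proves (9) once $\alpha_n\le1/4$.

Put $w=\alpha_n(1+r)+\sqrt{Z_nd_n}$. Then $\ell_n\le Mw$, $\|G\|\le M(1+r+w)$ and $\alpha_n\|G\|\le Mw$. Summing (11) over the sweep gives
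$$\|x_{n+1}-q\|^2+d_n\le(1+2\theta_n)r^2+2\alpha_n\langle f(x_n)-x_n,x_n-q\rangle+M\omega_nw(1+r+w).$$
The last term is at most
$$M\omega_n\big[2\alpha_n(1+r)^2+3(1+r)\sqrt{Z_nd_n}+Z_nd_n\big].$$
The middle contribution is at most $d_n/4+9M^2\omega_n^2Z_n(1+r)^2$. The final one is at most $d_n/4$ for large $n$, by (C3). This proves (10). □

**Lemma 4.** *Suppose that $\Lambda<\infty$ and $\{x_n\}$ is bounded. Let $\{g_n\}$ be bounded and nonnegative, with $g_{n_m}\to0$ whenever a subsequence $\{x_{n_m}\}$ is an approximate solution sequence. Then $\mathcal B(\alpha_ng_n)=0$.*

**Proof.** Summing (10) over $I_j$ with $q=x^*$ and using (8) gives $\mathcal B(d_n)<\infty$. Fix $i$. For large $n$, inequality (6) and the Lipschitz bound give
$$\|x_n-T_ix_n\|\le(1+L_i)^2\big(\|B_n^{(i)}\|+\|B_{n+1}^{(i)}\|+\ell_n+\ell_{n+1}\big).$$
We square this inequality and multiply by $\alpha_n$. Applying (C2) to the first two terms, and (9) and (C3) to the last two, we obtain
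$$\alpha_n\|x_n-T_ix_n\|^2\le o(\alpha_n)+o(1)(d_n+d_{n+1}).$$
Hence $\mathcal B(\alpha_n\|x_n-T_ix_n\|^2)=0$. The same argument applies to $S_i$. Put
$$\varrho_n=\sum_{i\in J}2^{-i}\min\{1,\|x_n-S_ix_n\|^2+\|x_n-T_ix_n\|^2\}.$$
Splitting off the terms with $i>m$ gives $\mathcal B(\alpha_n\varrho_n)\le2^{1-m}$ for every $m$. Thus $\mathcal B(\alpha_n\varrho_n)=0$.

Given $\zeta>0$, the hypothesis implies that $\varrho_n$ is bounded away from zero over all large $n$ with $g_n>\zeta$. Therefore $g_n\le\zeta+M_\zeta\varrho_n$ for some constant $M_\zeta$ and all large $n$. It follows that $\mathcal B(\alpha_ng_n)\le2\zeta$, and $\zeta$ is arbitrary. □

**Theorem 1.** *Assume (A) and (C1)–(C3). An orbit $\{x_n\}$ of Algorithm 1 converges strongly to $x^*=P_\Xi f(x^*)$ in each of the following cases:*

(a) *$\Lambda<1-c$;*

(b) *$\Lambda<\infty$, the orbit is bounded, and system (1) is boundedly regular.*

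**Proof.** Put $u=f(x^*)$, so that $x^*=P_\Xi u$.

**(Case a)** Let $s_n=\|x_n-x^*\|^2$ and $g_n=\langle u-x^*,x_n-x^*\rangle_+$, where $t_+=\max\{t,0\}$. Since
$$\langle f(x_n)-x_n,x_n-x^*\rangle\le-(1-c)s_n+g_n,$$
inequality (10) gives
$$s_{n+1}\le\big(1+2\theta_n-2(1-c)\alpha_n+o(\omega_n)\big)s_n+2\alpha_ng_n+o(\omega_n).$$
Choose $0<\zeta<2(1-c-\Lambda)$ and use $2g_n\le\zeta s_n+\|u-x^*\|^2/\zeta$. Lemma 2 shows that $\{s_n\}$ is bounded.

By demiclosedness, every weak cluster point of an approximate solution subsequence belongs to $\Xi$. Hence $g_n\to0$ along every such subsequence, and Lemma 4 gives $\mathcal B(\alpha_ng_n)=0$. Applying Lemma 2 to the displayed recurrence yields $s_n\to0$.

**(Case b)** The expansion may now exceed the contraction, so we compare $x_n$ with a moving point of $\Xi$.

*Step 1. The orbit approaches $\Xi$.* Put $z_n=P_\Xi x_n$ and $D_n=\|x_n-z_n\|$. Bounded regularity and Lemma 4 give $\mathcal B(\alpha_nD_n)=0$. Apply (10) with $q=z_n$. Since the orbit is bounded, for some $M$ we have
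$$D_{n+1}^2\le\big(1+2\theta_n-(2\Lambda+1)\alpha_n\big)D_n^2+M\alpha_nD_n+o(\omega_n).$$
Lemma 2 gives $D_n\to0$.

*Step 2. A Lyapunov function.* Fix $t\in(0,1/2]$ and consider the Moreau envelope (see [16])
$$W(x)=\min_{q\in\Xi}\Big\{\frac{1-t}{t}\|x-q\|^2+\|q-u\|^2-\|x^*-u\|^2\Big\}.$$
The minimizer is $q(x)=P_\Xi((1-t)x+tu)$. Thus $q(\cdot)$ is $(1-t)$-Lipschitzian and fixes $x^*$, and $W$ is Lipschitzian on bounded sets. Since $\|q-u\|^2-\|x^*-u\|^2\ge\|q-x^*\|^2$ on $\Xi$, we have
$$W(x)\ge\tfrac12\|x-x^*\|^2.$$

For $z\in\Xi$, put $v=z-q(z)$. Nonexpansiveness of $P_\Xi$, the bound $\|q(z)-x^*\|\le(1-t)\|z-x^*\|$, and the projection inequality give, respectively,
$$\|v\|\le t\|u-z\|,\qquad\|v\|\ge t\|z-x^*\|,\qquad t\langle u-z,v\rangle\le-\|v\|^2.$$
Therefore
$$\langle f(z)-z,v\rangle\le-\frac{\|v\|^2}{t}+c\|z-x^*\|\|v\|\le-\frac{1-c}{t}\|v\|^2\le-(1-c)t\|z-x^*\|^2.$$

Choose $M_0>\sup_n\|z_n-u\|+\|x^*-u\|$, independently of $t$. Taking $q=z_n$ in the definition of $W$ gives $W(z_n)\le M_0\|z_n-x^*\|$. Fix $\zeta>0$ and put $b=2(1-c)\zeta/M_0$. Since $\|z_n-x^*\|^2\ge2\zeta\|z_n-x^*\|-\zeta^2$, we obtain
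$$\frac{2(1-t)}{t}\langle f(z_n)-z_n,z_n-q(z_n)\rangle\le-b\Big(W(z_n)-\frac{\zeta M_0}{2}\Big),\qquad\|z_n-q(z_n)\|\le tM_0.$$
By Step 1, both inequalities hold with $x_n$ in place of $z_n$, up to errors tending to zero.

*Step 3. Convergence.* By the definition of $W$,
$$W(x_{n+1})-W(x_n)\le\frac{1-t}{t}\big(\|x_{n+1}-q(x_n)\|^2-\|x_n-q(x_n)\|^2\big).$$
Put $s_n=(W(x_n)-\zeta M_0/2)_+$. Inequality (10) with $q=q(x_n)$, together with Step 2, gives
$$s_{n+1}\le(1-b\alpha_n)s_n+2tM_0^2\theta_n+o(\omega_n)$$
for large $n$. Lemma 2 now yields
$$\limsup_n\|x_n-x^*\|^2\le\zeta M_0+4tM_0^2\,\Gamma(0,b)\,\mathcal B(\theta_n).$$
Neither $M_0$ nor $b$ depends on $t$. Letting $t\to0$ and then $\zeta\to0$ completes the proof. □

**Remark 2.** Suitable parameters exist for every system satisfying (A). Take
$$\eta_n^{(i)}=0,\qquad\sigma_n^{(i)}=\frac{1-\tilde\kappa_i}{2},\qquad h_n^{(i)}=\frac1{1+L_i},\qquad\tau_i=\min\{\sigma_n^{(i)},h_n^{(i)}\}.$$
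Then (C1) holds and every stage is uniquely solvable. At each fixed depth, $Z_n$ is constant and $\theta_n\to0$. We may therefore increase $p_n$ in unit steps so slowly that $(1/n+\theta_n)(Z_n+Z_{n+1})\to0$. The choice $\alpha_n=\min\{1,1/n+2\theta_n/(1-c)\}$ gives (C2), (C3) and $\Lambda\le(1-c)/2$.

**Remark 3.** A Lipschitzian operator satisfying (5) for $n=1$ with $k_1=1$, such as a nonexpansive operator, may be used without the exponent $n$. It then contributes nothing to $\theta_n$. The proofs are unchanged, except that (6) is not needed for that operator.

We turn to necessity, for which one pair $(S,T)$ is enough. Fix $c\in[0,1)$, a nonincreasing sequence $k_n\to1$, a number $\tau>0$, and parameters in $[0,1]$ with
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sigma_n,h_n\ge\tau,\qquad\alpha_n+\sigma_n+h_n\le1-\tau.\tag{12}$$
The sequence $\eta_n\in[0,1]$ is arbitrary. Let $\mathcal P$ be the class of triples $(S,T,f)$ on $\ell^2$ satisfying (A) with these $c$ and $k_n$, with $\tilde k_n=1$, and with $\tilde\kappa=\kappa=0$. Then (C1)–(C3) hold, and $\theta_n=h_n(k_n^2-1)/2$.

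The counterexamples are built from finite-dimensional blocks. Let $E_N=\mathbb R\times\mathbb R^{N+2}$ be Euclidean space. Its points are written $\xi=(a,b)$ with $b=(b_{-1},b_0,\dots,b_N)$, and $e_i$ denotes a coordinate vector of the second factor. Let $m_1(b)\ge m_2(b)$ be the two largest of the numbers $|b_i|$, counted with multiplicity.

**Lemma 5.** *Let $\{\varepsilon_n\}\subset(0,1/2]$ be nonincreasing, $K\ge1$ and $0<\rho<1$. There is an operator $V:E_N\to E_N$ such that:*

(i) *all $V^n$ are Lipschitzian with a constant depending only on $K$;*

(ii) *$\|V^n\xi\|^2\le\rho^{2n}(1+2\varepsilon_n+2\varepsilon_n^2)\|\xi\|^2$ and $\|V^{n+1}\xi-V^n\xi\|\le(1/n+3\varepsilon_n)\|\xi\|$;*

(iii) *if $n\le N$, $a\ge0$, $b\ge0$ and $Km_2(b)\ge\max\{m_1(b),\varepsilon_na\}$, then*
$$V^n(a,b)=\rho^na\,(1+\varepsilon_n,\ \varepsilon_ne_n).$$

**Proof.** Let $X$ consist of the pairs $(s,b)$ with $s\ge0$, $b\ge0$ and at most one nonzero $b_i$. Put $D(b)=((|b_i|-m_2(b))_+)_i$. Define $R:E_N\to X$, $U:X\to X$ and $\Psi:X\to E_N$ by
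$$R(a,b)=\Big(\big(a-(m_1(b)-Km_2(b))_+\big)_+,\ D\big(b+2Km_2(b)e_0\big)\Big),$$
$$U(s,b)=\rho\Big(s,\ \sum_{i=1}^N\min\{b_{i-1},\varepsilon_is\}e_i\Big),\qquad\Psi(s,b)=(s+m_1(b),b).$$
Set $V=\Psi UR$. Since $m_2=0$ on $X$, the map $R\Psi$ is the identity of $X$. Hence $V^n=\Psi U^nR$. Monotonicity of $\varepsilon_i$ gives
$$U^n(s,b)=\rho^n\Big(s,\ \sum_{i=n}^N\min\{b_{i-n},\varepsilon_is\}e_i\Big),$$
where the sum is zero for $n>N$.

In the maximum norm, $m_1$, $m_2$ and $U$ are nonexpansive, $\Psi$ is $2$-Lipschitzian, and $R$ has a Lipschitz constant depending only on $K$. A difference of two values of $\Psi$ has at most three nonzero coordinates. This proves (i) for the Euclidean norm.

If $s$ is the first coordinate of $R\xi$, then $0\le s\le\|\xi\|$ and $V^n\xi=\rho^n(s+\beta,\beta e_i)$ for some $i$ and some $\beta\in[0,\varepsilon_ns]$. Together with $\rho^n(1-\rho)\le1/n$, this proves (ii).

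Under the hypotheses of (iii), the zeroth coordinate of $b+2Km_2(b)e_0$ is at least $2Km_2(b)$, and the others are at most $Km_2(b)$. Thus $R(a,b)=(a,de_0)$ with $d\ge Km_2(b)\ge\varepsilon_na$. Applying $\Psi U^n$ proves (iii). □

Along the Picard iterates of $V$, the gain in the first coordinate is temporary. Averaging leaves two comparable entries in $b$, and then (iii) allows the gains to accumulate.

**Theorem 2.** *Fix a nonincreasing sequence $k_n\to1$ and parameters satisfying (12).*

(a) *Every orbit of every triple in $\mathcal P$ converges strongly to $x^*$ if and only if $\Lambda<1-c$. If $\Lambda\ge1-c$, there is an unbounded orbit with $S=I$.*

(b) *Every bounded orbit of every boundedly regular triple in $\mathcal P$ converges strongly to $x^*$ if and only if $\Lambda<\infty$. If $\Lambda=\infty$, there is a counterexample in which $S$ is the projection onto a compact convex set.*

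*In both counterexamples, $T$ is uniformly asymptotically regular.*

**Proof.** Sufficiency follows from Theorem 1. For necessity, we take $f(x)=cx+(1-c)u$. Then $\alpha_n(f(x)-x)=(1-c)\alpha_n(u-x)$ and $x^*=P_\Xi u$. Replacing $\alpha_n$ by $(1-c)\alpha_n$ preserves (12) and divides $\Lambda$ by $1-c$. We may thus assume that $c=0$ and $\Lambda\ge1$. In particular, $k_n>1$ for all $n$.

*Step 1. The operators.* Put
$$\varepsilon_n=\tfrac12\min\big\{1,\sqrt{2k_n^2-1}-1\big\},\qquad\theta_n'=\frac{n}{n+1}(1-\alpha_n)h_n\varepsilon_n .$$
Then $1+2\varepsilon_n+2\varepsilon_n^2\le k_n^2$, with equality for large $n$. Hence $\theta_n'/\theta_n\to1$. Set
$$K_0=9/\tau^2,\qquad K_1=2K_0/\tau,\qquad K=K_1^2,\qquad\mu_j=2^{-j}.$$
Integers $N_j$, depending only on the parameter sequences, will be chosen in Steps 3 and 4. Take $\rho_j\in(0,1)$ with
$$\rho_j^n(1+\varepsilon_n)\ge1+\frac{n}{n+1}\varepsilon_n\qquad(1\le n\le N_j),$$
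and let $V_j$ be the corresponding operator on $E_{N_j}$ from Lemma 5. On $\mathcal H=\mathbb R\oplus\bigoplus_{j\geq1}E_{N_j}\cong\ell^2$, define
$$T(t,(\xi_j)_j)=(t,(V_j\xi_j)_j).$$
By Lemma 5, $Fix(T)=\mathbb R\times\{0\}$, and $T$ is uniformly Lipschitzian, uniformly asymptotically regular and $(k_n,0)$-asymptotically demicontractive. Weak convergence implies norm convergence in each block, so $I-T$ is demiclosed at zero.

In (a), take $S=I$. In (b), take $S=P_C$ for the compact convex set
$$C=\{(t,(\xi_j)_j):0\le t\le1,\ \|\xi_j\|\le2\mu_j(1+t)\ \ \forall j\}.$$
The latter system is boundedly regular because $S$ has compact range. In both cases $S^n=S$, and
$$S(t,(\xi_j)_j)=(t',(\chi_j\xi_j)_j),\qquad0\le\chi_j\le1,$$
with $\chi_j\|\xi_j\|\ge2\mu_j$ whenever $\chi_j<1$. Indeed, once $t'$ is fixed, $P_C$ projects each block onto a ball. Finally, let
$$u=\big(0,((\mu_j,0))_j\big),\qquad x_1=\big(0,(\mu_j(2,e_{-1}+e_0))_j\big).$$
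In both cases, $x^*=0$.

*Step 2. The orbit.* At time $n$, omit the index on the parameters and put
$$g=(1-\eta)h,\qquad\bar y=x_n+(1-\eta)[\alpha(u-x_n)+\sigma(Sx_n-x_n)].$$
The implicit equation $(1+g)y=\bar y+gT^ny$ splits into blocks. Since $\|V_j^n\xi\|\le\frac53\|\xi\|$ and $g\le1$, Brouwer's theorem gives a solution in the ball of radius $3\|\bar y_j\|$, and every block solution lies in that ball. Any choice of block solutions therefore defines a point of $\mathcal H$. We choose arbitrarily when $n>N_j$.

For $n\le N_j$, omit $j$ and let $\xi=(a,b)$ be the block of $x_n$. We choose the solution so as to preserve the following properties, which hold for $n=1$:
$$\begin{gathered}b\ge0,\qquad b_i=0\ \ (i\ge n),\qquad a\ge\max\{\mu,\|b\|\},\\ m_1(b)\le K_1m_2(b),\qquad\varepsilon_na\le K_0m_1(b).\end{gathered}\tag{13}$$
Assume (13). Since $a\ge\|\xi\|/\sqrt2$, Step 1 gives $\chi a\ge\mu$. The first coordinate $\bar a$ of this block of $\bar y$ is a convex combination of $a$, $\mu$ and $\chi a$, with weight at least $\tau$ on $a$. Put
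$$\gamma=\rho^n(1+\varepsilon_n)\in[1,\tfrac32],\qquad s=\frac{\bar a}{1-g(\gamma-1)},\qquad v=\rho^ns(1+\varepsilon_n,\varepsilon_ne_n).$$
Then $\max\{\mu,\tau a\}\le\bar a\le s\le2a$. Define
$$\xi^+=(a^+,b^+)=\xi+\frac{\alpha((\mu,0)-\xi)+\sigma(\chi\xi-\xi)+h(v-\xi)}{1+g}.\tag{14}$$
This is a convex combination of $\xi$, $(\mu,0)$, $\chi\xi$ and $v$. Hence $\max\{\mu,\|b^+\|\}\le a^+\le3a$. Moreover, $b^+=\lambda b+\beta e_n$, where $\lambda\in[\tau,1]$ and $\beta=h\rho^n\varepsilon_ns/(1+g)$. Since $\rho^n\ge2/3$,
$$\tfrac13\tau^2\varepsilon_na\le\beta\le\varepsilon_ns\le2K_0m_1(b).$$
It follows that $\varepsilon_{n+1}a^+\le3\varepsilon_na\le K_0m_1(b^+)$. If $\beta\le\lambda m_1(b)$, then $m_1(b^+)=\lambda m_1(b)\le K_1m_2(b^+)$. Otherwise,
$$m_1(b^+)=\beta\le K_1\lambda m_1(b)=K_1m_2(b^+).$$
Thus $\xi^+$ satisfies (13) at time $n+1$.

It remains to check that (14) solves the implicit step. In this block, the point $y=\eta\xi+(1-\eta)\xi^+$ equals $(\bar y+gv)/(1+g)$. Its first coordinate is therefore $s$. Its second component $b'$ satisfies $b'\ge\tau b$ and $m_1(b')\le\max\{m_1(b),\beta\}$. Consequently,
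$$Km_2(b')\ge K\tau m_1(b)/K_1=2K_0m_1(b)\ge\max\{m_1(b'),\varepsilon_ns\}.$$
Lemma 5(iii) gives $V^ny=v$, as required. The first coordinate of the iteration now reads
$$a^+=a+\alpha(\mu-a)-\sigma(1-\chi)a+h(\gamma-1)s.\tag{15}$$
The last term is at least $\theta_n'\mu$. If $\chi=1$, then $s\ge\bar a\ge(1-\alpha)a$, so it is at least $\theta_n'a$.

*Step 3. Proof of (a).* Define $r_1=1$ and $r_{n+1}=(1-\alpha_n+\theta_n')r_n+\alpha_n$. Then $r_n\ge1$. If $r_n\le M$ for all $n$, we would have
$$\log r_{n+1}-\log r_n\ge\theta_n-(1-1/M)\alpha_n-o(\omega_n).$$
Summing, for every $\zeta\in(0,1)$ and all sufficiently large $m\le n$,
$$(1-\zeta)\sum_{l=m}^n\theta_l\le\log M+(1-1/M+\zeta)\sum_{l=m}^n\alpha_l .$$
This forces $\Lambda\le1-1/M$, a contradiction. We can therefore choose $N_j$ with $r_{N_j}\ge4^j$. By (15), the first coordinate of block $j$ is at least $\mu_jr_n$ for $n\le N_j$. Hence $\|x_{N_j}\|\ge2^j$.

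*Step 4. Proof of (b).* Let $\Lambda=\infty$. By (8), there is a subsequence $I_1',I_2',\dots$ of the partition intervals with $\sum_{n\in I_j'}\theta_n'\ge8^j$. Put $N_j=\max I_j'$.

We first show that the orbit is bounded. Let $M$ bound the norm on $C\cup\{u\}$, and put $X_n=\max\{\|x_n\|,M\}$. Then $\|\bar y\|\le X_n$, and the implicit equation gives $\|T^ny\|\le k_nX_n/(2-k_n)$ for large $n$. As in (14), $x_{n+1}$ is a convex combination of $x_n$, $u$, $Sx_n$ and $T^ny$, with weight at least $\tau/2$ on $Sx_n$. Thus $\|x_{n+1}\|\le(1-\tau/4)X_n+M$ for large $n$, which proves boundedness.

Suppose that $x_n\to0$. Let $t_n$ and $t_n'$ be the scalar components of $x_n$ and $Sx_n$. Then
$$t_{n+1}=(1-\alpha_n)t_n+\sigma_n(t_n'-t_n),$$
and $t_n'<1$ for large $n$. For such $n\le N_j$, let $\xi=(a_n,b)$ be block $j$ of $x_n$. Consider the direction with scalar component $1$, $j$th block $2\mu_j\xi/\|\xi\|$, and all other blocks zero. A small step from $Sx_n$ in this direction stays in $C$. The projection inequality therefore gives
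$$t_n'-t_n\ge2\mu_j(1-\chi_j)\|\xi\|\ge2\mu_j(1-\chi_j)a_n .$$
By (15), the quantity $\varphi_n=t_n+2\mu_ja_n$ satisfies
$$\varphi_{n+1}-\varphi_n\ge-\alpha_n\varphi_n+2\mu_j^2\theta_n'.$$
For large $j$, we have $|\varphi_n|\le2\|x_n\|\le1$ whenever $n\ge\min I_j'$. Summing over $I_j'$ gives $2\ge-2+2^{j+1}$, which is false for $j\ge2$. Hence the orbit does not converge to $x^*$. □

We finish with the setting of [1]. There the contractions dominate the expansion, and no condition on $\Lambda$ is needed. The following statement contains [1, Theorem 2]. It omits the assumptions of uniform Lipschitz continuity, uniform asymptotic regularity, demiclosedness and $\eta_n^{(i)}\to1$.

**Proposition 1.** *Let $J$ be finite and $q\in\Xi$. Let each $S_i$ be a $c_i$-contraction and each $T_i$ be $(k_n^{(i)},\kappa_i)$-asymptotically demicontractive. Suppose that, for each $i$, the parameters of (4) satisfy*
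$$\sigma:=1-\alpha-\beta-\gamma>0,\qquad\alpha+\gamma\le(1-c_i)\sigma,\qquad\delta\ge\kappa_i,\qquad\alpha=o(\gamma),\qquad\sum_n\alpha=\infty.$$
*Then every sequence satisfying (4) converges strongly to $q$.*

**Proof.** Write $k=k_n^{(i)}$, $r=\|x_n^{(i-1)}-q\|$ and $r^+=\|x_n^{(i)}-q\|$. By (5) and $\delta\ge\kappa_i$,
$$\|\delta y+(1-\delta)T_i^ny-q\|\le k\|y-q\|\le k\big(\eta r+(1-\eta)r^+\big).$$
The hypotheses give $\sigma c_i+\beta\le1-2\gamma$ and $\gamma\le1/2$. With $D=1-\gamma k(1-\eta)$, scheme (4) therefore implies
$$Dr^+\le\big(D-\gamma(2-k)\big)r+\alpha\|q\|.$$
For large $n$, we have $k\le3/2$ and $D\in[1/4,1]$. Thus $r^+\le(1-\gamma/2)r+4\alpha\|q\|$.

Xu's lemma [17] states that a nonnegative sequence with $r_{m+1}\le(1-a_m)r_m+o(a_m)$, $a_m\in[0,1]$ and $\sum a_m=\infty$ tends to zero. Applying it to all the stages, listed in order, proves the claim. □

## 4. Applications

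We first evaluate the criteria for two parameter schedules, and then return to problem (2).

**Example 2.** Take one pair of operators as in Theorem 2, with
$$k_n=1+n^{-r},\qquad\sigma_n=h_n=\tfrac14,\qquad\alpha_n=\min\{\tfrac14,bn^{-r}\},$$
where $0<r\le1$ and $b>0$. Both conditions in (3) fail, and $\Lambda=1/(4b)$. Convergence to $x^*$ holds throughout $\mathcal P$ exactly when $b>1/(4(1-c))$; in particular, it fails at equality. For the same constants in finite dimension, every bounded orbit converges to $x^*$ for every $b>0$.

**Example 3.** In Example 2, fix an integer $m\ge2$. Take $\alpha_n=\min\{1/4,mbn^{-r}\}$ when $m$ divides $n$, and $\alpha_n=0$ otherwise. No pointwise bound $\theta_n\le\lambda\alpha_n$ is possible. Grouping the terms of (7) into periods of length $m$ still gives $\Lambda=1/(4b)$, so the conclusions are unchanged.

**Corollary 1.** *Let $S_i$ and $f$ satisfy their assumptions in (A), and suppose that (2) has a solution. Let each $F_i$ be $\nu_i$-inverse strongly monotone, and let $0<\rho_i\le2\nu_i$. In Algorithm 1, replace $T_i^n$ by $P_{Q_i}(I-\rho_iF_i)$ and set $k_n^{(i)}=1$ and $\kappa_i=0$. If (C1)–(C3) hold and $\Lambda<1-c$, then every orbit converges strongly to the solution $x^*=P_\Xi f(x^*)$ of (2). For $f=0$, this is the solution of least norm.*

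**Proof.** The operator $T_i=P_{Q_i}(I-\rho_iF_i)$ is nonexpansive, and its fixed points are the solutions of the $i$th variational inequality. By Browder's principle, $I-T_i$ is demiclosed at zero; see [16]. Apply Theorem 1(a) and Remark 3. □

## 5. Conclusions

Under (A) and (C1)–(C3), Algorithm 1 solves (1) for two countable families whenever $\Lambda<1-c$, and such parameters always exist. For bounded orbits of boundedly regular systems, $\Lambda<\infty$ is enough. Both conditions are exact for the class $\mathcal P$ under (12).

Two questions are not settled here.

(i) The counterexamples are asymptotically quasi-nonexpansive. We do not know whether the same conditions are necessary for the smaller class of asymptotically nonexpansive operators.

(ii) The second problem of [1], concerning multivalued operators, is not addressed.
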